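\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\V}{\mathsf{V}}
\newcommand{\Mod}{\mathsf{mod}}
\newcommand{\clo}{\mathsf{clo}}
\newcommand{\env}{\mathsf{env}}
\newcommand{\exc}{\mathsf{exc}}
\newcommand{\R}{\mathcal{R}}

\title{Learning Unions of Horn Theories via Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horn formulas are exactly learnable in polynomial time from membership and
equivalence queries, but a classifier from which one wants to extract rules is
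rarely Horn. We show that learnability extends to Horn rules with exceptions
nested $d$ deep. We call this depth the \emph{Horn rank}; the functions of rank
at most one are the Horn functions. Every function of $n$ variables with Horn
rank at most $d$ and a CNF of $m$ rules is exactly learnable in deterministic
time $(m+n)^{O(d)}$. Hence the disjunction, and any monotone combination, of a
constant number of Horn formulas is learnable in polynomial time. Moreover, an
$r$-quasi-Horn formula whose models form a union of $t\ge2$ Horn theories is
learnable in time $(m+n)^{O(r\log t)}$. The output is a disjunction of Horn
formulas, which allows efficient reasoning about the Horn envelope even when the
envelope is exponentially large. The exponent $O(d)$ is optimal if local
pseudorandom generators with polynomial stretch exist.
\end{abstract}

\section{Introduction}

One way to find the rules that a black box follows is to treat it as the oracle
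of an exact learning algorithm~\cite{Angluin}. If the black box computes a Horn
formula, the algorithm of Angluin, Frazier and Pitt~\cite{AFP} recovers it in
polynomial time. Blum, Koudijs, Ozaki and Touileb~\cite{BKOT} applied this idea
to language models, where the oracle cannot be expected to be Horn. Their
algorithm accepts any target $\varphi$. It runs in time polynomial in the size of
the Horn envelope of $\varphi$ and in the number $k$ of examples on which
$\varphi$ and its envelope differ.

Both quantities can be exponential for very simple targets. Suppose that a
classifier accepts an example when it satisfies one of \emph{two} Horn formulas.
Then $k$ and the envelope can already be exponentially large
(Example~\ref{ex:two}). To our knowledge, no polynomial time algorithm was known
for this class. On the other side, allowing rules with two positive literals
makes the problem as hard as learning arbitrary CNF~\cite{Frazier}. We ask how
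far from Horn an oracle can be while its rules remain efficiently learnable.

We measure the distance by the structure of the exceptions to Horn rules. A
target has \emph{Horn rank} at most $d$ if each negative example falsifies a Horn
rule whose exceptions, that is, the positive examples falsifying it, form a set
of rank at most $d-1$. The empty set has rank $0$.

There are three obstacles to learning such targets. \textbf{First}, the answers
to membership queries need not agree with any Horn formula. \textbf{Second}, the
useful rules are false, so an exception is no reason to discard a rule.
\textbf{Third}, earlier work may depend on a rule that is later discarded, and
the number of times this work is redone must be bounded.

\paragraph{Our contribution}
Let $n$ be the number of variables and $m$ the number of rules in some CNF for
the target.
\begin{enumerate}
\item Targets of Horn rank at most $d$ are exactly learnable in time
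$(m+n)^{O(d)}$ (Theorem~\ref{thm:main}). Changing the target on any $k$ examples
costs a factor polynomial in $k$ (Corollary~\ref{cor:outliers}). The case $d=1$
gives the polynomial time guarantee of~\cite{BKOT}.
\item Every monotone combination of a constant number of Horn formulas is
learnable in polynomial time. A 2-quasi-Horn formula is learnable in
quasi-polynomial time whenever its models form a union of polynomially many Horn
theories (Corollary~\ref{cor:unions}).
\item Under a standard cryptographic assumption, the exponent must grow linearly
with $d$ (Theorem~\ref{thm:lower}). We also show that a small envelope cannot
take the place of small rank (Theorem~\ref{thm:envelope}). This closes a gap in
the hardness proof of~\cite{BKOT}, and shows that renamable Horn formulas are as
hard to learn as CNF.
\end{enumerate}

\paragraph{Approach}
The learner accepts a positive answer only if its intersections with the answers
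accepted earlier are positive. The accepted answers then satisfy a small Horn
formula that entails the target. The exceptions of each candidate rule are handed
to a learner of lower rank, and the rule is discarded only when that learner
gives up. Such failures eventually produce examples that provably satisfy
\emph{every} useful rule, including those not yet found. We keep these examples
across restarts, and show that each restart permanently eliminates one of
polynomially many Horn rules.

\smallskip
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes
notation. Section~\ref{sec:main} contains the algorithm and the lower bounds.
Section~\ref{sec:networks} returns to rule extraction, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

\subsection{Learning Beyond Horn Formulas}

Hermo and Ozaki~\cite{HO} extend Horn learning to multivalued dependency
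formulas. Borchmann, Hanika and Obiedkov~\cite{BHO} learn approximate envelopes
from an oracle that decides entailment, which is stronger than a membership
oracle. A term is a Horn formula, so unions of $t$ Horn theories include $t$-term
DNF, for which much faster algorithms exist~\cite{BR,ANPS}.

Bshouty learns every function in time polynomial in its CNF size and its DNF
size~\cite{Bsh95}. This does not cover Horn formulas, whose DNFs can be
exponential. Closest in form to our result is his algorithm for Boolean
combinations of constantly many monotone DNFs~\cite{Bsh25}. It allows any
combining function but needs monotone components. We allow Horn components and a
monotone combining function.

\subsection{Horn Approximations and Exceptions}

Selman and Kautz~\cite{SK} describe the maximal Horn formulas entailing a CNF by
strengthenings of its rules; Lemma~\ref{lem:strong} is their observation. Cores
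and envelopes of explicitly given disjunctions of Horn formulas are studied
in~\cite{EIM,EM}. Our rank is modelled on the rank of decision trees~\cite{EH}.
Nested exceptions of another kind appear in~\cite{HSW}, and the towers in our
algorithm resemble the levels used in online learning of decision lists.
Claim~\ref{cl:list} adapts the main invariant of~\cite{AFP}, and
Corollary~\ref{cor:outliers} uses the splitting method of~\cite{Bsh97,BBK}.

Theorem~\ref{thm:lower} combines the tree construction of~\cite{GGM}, the
encoding of local predicates of Daniely and Vardi~\cite{DV}, and a truth table
test as in~\cite{RR}. Renamable Horn formulas were known not to be
\emph{properly} learnable with polynomially many queries~\cite{AFKS}.
Theorem~\ref{thm:envelope} does not restrict the hypotheses in this way.

\section{Preliminaries}\label{sec:prelim}

\subsection{Propositional Logic}

Let $\V$ be a set of $n\ge2$ variables and let $\V^\bot=\V\cup\{\bot\}$. An
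\emph{example} is a set $x\subseteq\V$. A \emph{rule} is an expression
$B\to\bigvee Q$ with disjoint $B,Q\subseteq\V$. An example $x$ \emph{covers} it if
$B\subseteq x$, and \emph{falsifies} it if in addition $x\cap Q=\emptyset$. A CNF
is a conjunction of rules. It is \emph{$r$-quasi-Horn} if $|Q|\le r$ in all its
rules, and \emph{Horn} if this holds with $r=1$. We write Horn rules as $b\to v$
with $b\subseteq\V$ and $v\in\V^\bot\setminus b$. The $2n$ rules $\emptyset\to v$
and $\{v\}\to\bot$, for $v\in\V$, are the \emph{unit rules}. The negation of a
Horn rule is a conjunction of unit rules.

We write $\Mod(\varphi)$ for the set of examples satisfying $\varphi$, and
$\clo(P)$ for the set of intersections of nonempty subfamilies of $P$. A set $M$
of examples is defined by a Horn formula if and only if $\clo(M)=M$
(see~\cite{DP}). We call such a set a \emph{Horn theory}. The \emph{envelope}
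$\env(\varphi)$ is a smallest Horn formula defining $\clo(\Mod(\varphi))$.

A \emph{strengthening} of a CNF $\varphi$ replaces each rule $B\to\bigvee Q$ by
one rule $B\to q$ with $q\in Q\cup\{\bot\}$. It is Horn and entails $\varphi$.

\begin{lemma}[\cite{SK}]\label{lem:strong}
If $\clo(P)\subseteq\Mod(\varphi)$, then $P\subseteq\Mod(K)$ for some
strengthening $K$ of $\varphi$.
\end{lemma}
\begin{proof}
Consider a rule $B\to\bigvee Q$. If no member of $P$ covers it, choose $\bot$.
Otherwise the intersection of the members that cover it satisfies $\varphi$, and
so contains some $q\in Q$. Choose this $q$.
\end{proof}

\begin{example}\label{ex:two}
Let $H$ consist of $a_i\to c_i$ and $b_i\to c_i$ for $i\le\ell$, together with
$\{c_1,\dots,c_\ell\}\to\bot$. Let $H'$ be the same formula with fresh variables
$c_i'$ in place of the $c_i$, and let $\varphi=H\vee H'$. Consider a nonempty set
$x$ of $a$- and $b$-variables. It falsifies $\varphi$. If it misses both $a_i$
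and $b_i$ for some $i$, then it is the intersection of the least models of $H$
and $H'$ above it. So $\varphi$ and $\env(\varphi)$ differ on at least
$4^\ell-3^\ell-1$ examples. If $x$ contains exactly one of $a_i,b_i$ for every
$i$, then it falsifies $\env(\varphi)$ and no proper subset does. It must then be
the antecedent of a rule, so $\env(\varphi)$ has at least $2^\ell$ rules.
\end{example}

\subsection{Learning via Queries}

The target is an unknown set $M=\Mod(\varphi)$. A \emph{membership query} asks
whether $x\in M$. An \emph{equivalence query} proposes a hypothesis $\psi$, and
receives either ``yes'' or a \emph{counterexample}, that is, an element of the
symmetric difference of $M$ and $\Mod(\psi)$. The learner must find $\psi$ with
$\Mod(\psi)=M$, whichever counterexamples it is given. The hypotheses of our
algorithm are disjunctions of Horn formulas. In the hardness results, hypotheses
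may be arbitrary circuits.

The \emph{Horn equivalence oracle} of~\cite{BKOT} returns counterexamples of the
same kind, but answers ``yes'' as soon as $\env(\psi)\equiv\env(\varphi)$.

\section{Learning Horn Rules with Exceptions}\label{sec:main}

\subsection{The Horn Rank}

The set of \emph{exceptions} of a Horn rule $h$ in $M$ is
$\exc(M,h)=\{x\in M\mid x\not\models h\}$.

\begin{definition}
Let $\R_0=\{\emptyset\}$. For $d\ge1$, a set $M$ of examples belongs to $\R_d$ if
every $x\notin M$ falsifies some Horn rule $h$ with $\exc(M,h)\in\R_{d-1}$. The
\emph{Horn rank} of $M$ is the least $d$ with $M\in\R_d$.
\end{definition}

Thus $\R_1$ is the class of Horn theories. In particular $\R_0\subseteq\R_1$, and
by induction $\R_d\subseteq\R_{d+1}$ for all $d$.

\begin{lemma}\label{lem:rank}
Let $M\in\R_d$.
\begin{enumerate}[label=(\alph*)]
\item If $H$ is a Horn theory, then $M\cap H\in\R_d$.
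\item For every $w\notin M$ there is $Q\subseteq\V\setminus w$ with $|Q|\le d$
such that all members of $M$ satisfy $w\to\bigvee Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both statements are trivial for $d=0$. We use induction.

(a) Let $x\notin M\cap H$. If $x\notin H$, it falsifies a rule of a Horn formula
for $H$, and this rule has no exceptions in $M\cap H$. Otherwise $x\notin M$, and
$x$ falsifies some $h$ with $\exc(M,h)\in\R_{d-1}$. Then
$\exc(M\cap H,h)=\exc(M,h)\cap H\in\R_{d-1}$.

(b) Let $w$ falsify $h=b\to v$ with $\exc(M,h)\in\R_{d-1}$. Induction gives a set
$Q'$ for $w$ and $\exc(M,h)$. Put $Q=(Q'\cup\{v\})\setminus\{\bot\}$. A member of
$M$ falsifying $w\to\bigvee Q$ would lie in $\exc(M,h)$ and falsify
$w\to\bigvee Q'$.
\end{proof}

\begin{proposition}\label{prop:rank}
\begin{enumerate}[label=(\alph*)]
\item A union $M$ of $t\ge1$ Horn theories has rank at most $t$.
\item If $M$ is also defined by an $r$-quasi-Horn formula, $r\ge1$, then its rank
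is at most $\lfloor r\ln t\rfloor+1$.
\item If $F$ is a monotone Boolean function and $H_1,\dots,H_t$ are Horn
formulas, then $F(H_1,\dots,H_t)$ has rank at most $t+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $u$ of the $t$ theories satisfy a Horn rule $h$, then $\exc(M,h)$ is a union
of $t-u$ Horn theories. Every $x\notin M$ falsifies a Horn rule satisfied by the
first theory. So (a) follows by induction, starting from the empty union.

For (b), let $x\notin M$ falsify a rule $B\to\bigvee Q$ of the formula. If
$Q=\emptyset$, this is a Horn rule without exceptions. Otherwise, by
Lemma~\ref{lem:strong}, each theory satisfies $B\to q$ for some $q\in Q$. One of
these rules is therefore satisfied by at least $t/r$ theories, and $x$ falsifies
it. Its exceptions are again $r$-quasi-Horn, and form a union of at most
$(1-1/r)t$ theories. By induction, $M\in\R_d$ whenever $t(1-1/r)^d<1$. This holds
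for $d>r\ln t$.

For (c), we prove the bound for $C\wedge F(H_1,\dots,H_t)$, where $C$ is any Horn
formula, by induction on $t$. If $F$ is constant, the function is Horn. Otherwise
$F(1,\dots,1)=1$, so a negative example falsifies a rule $h$ of $C$ or of some
$H_i$. In the first case $h$ has no exceptions. In the second, its exceptions are
defined by replacing $C$ with $C\wedge\neg h$ and fixing the $i$-th argument of
$F$ to $0$.
\end{proof}

\subsection{The Algorithm}

Fix $m$, and put
\[
\mu=m+2n,\qquad \sigma=\mu(n+1)+1 .
\]
We define a learner $L(M,d)$ that has membership queries for $M$, maintains a
hypothesis, and is given counterexamples one at a time. It may \emph{give up}.
The learner $L(M,0)$ has hypothesis $\bot$ and gives up at the first
counterexample.

For $d\ge1$, the learner keeps a list $E=(e_1,e_2,\dots)$ of examples, two sets
of examples $Z\subseteq P$, and a set $D$ of discarded Horn rules. All are
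initially empty. The sets $Z$ and $D$ only grow, whereas $E$ and $P$ are reset at
a restart. A set of examples is \emph{coherent} if the intersection of any
$1\le j\le d$ of its members is in $M$. This is tested by membership queries.

\paragraph{Towers}
A Horn rule $b\to v$ is \emph{refuted} if $D$ contains a rule $b'\to v$ with
$b\subseteq b'$. For $b\subseteq\V$, let
\[
N(b)=b\cup\{v\in\V^\bot\setminus b\mid b\to v\text{ is not refuted}\},
\]
and let $N(b)=\V^\bot$ if $\bot\in b$. The operator $N$ is monotone in $b$, and
$N(b)$ can only shrink when $D$ grows. The \emph{tower} of an example $e$ is the
chain $e^0=e$, $e^{j+1}=N(e^j)$. Its last value is denoted by $e^*$. The
\emph{active rules} are
\[
e^j\to v\qquad\text{for } e\in E,\quad j\ge0,\quad \bot\notin e^j,\quad
v\in e^{j+1}\setminus e^j .
\]

\paragraph{The hypothesis}
When a rule $h$ first becomes active, we create a \emph{child}
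$L(\exc(M,h),d-1)$. Its membership queries are answered using those for $M$. The
child keeps its state while $h$ is inactive. If $\psi_h$ denotes its hypothesis,
then the hypothesis of $L(M,d)$ is
\[
\psi=\Bigl(\bigwedge_{h\text{ active}}h\Bigr)\vee\bigvee_{h\text{ active}}\psi_h .
\]
This is a disjunction of Horn formulas. Counterexamples are processed by
Algorithm~\ref{alg:main}. A child that gives up is never needed again, since its
rule is then refuted.

\begin{algorithm}[ht]
\caption{$L(M,d)$ on a counterexample $x$, for $d\ge1$}\label{alg:main}
\If{$x$ \textup{is a counterexample for the child of some active rule} $h$}{
  pass $x$ to that child; if it gives up, add $h$ to $D$\;
  \Return\;}
\For{$i=1,\dots,|E|$\label{ln:update}}{
  let $p:=e_i^*$ if $e_i\subseteq x$, and $p:=e_i\cap x$ otherwise\;
  \uIf{$P\cup\{p\}$ \textup{is coherent}}{add $p$ to $P$\;}
  \uElseIf{$e_i\not\subseteq x$}{
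    (\emph{refine}) $e_i:=p$\;
    \Return\;}
  \Else{
    (\emph{restart}) add $p$ to $Z$; set $P:=Z$; empty the list $E$\;
    give up if this is the $\sigma$-th restart\;
    \Return\;}
}
(\emph{append}) add $x$ at the end of $E$; give up if $|E|>\mu$\;
\end{algorithm}

We call an execution that reaches Line~\ref{ln:update} an \emph{update}. The next
two lemmas hold for every target $M$.

\begin{lemma}\label{lem:update}
In an update, $x\notin M$, and $e^*\subseteq x$ for every $e\in E$ with
$e\subseteq x$.
\end{lemma}
\begin{proof}
In an update, $x\models\psi_h$ if and only if $x\in\exc(M,h)$, for every active
$h$. If $x$ were in $M$, it would satisfy all active rules or be an exception to
one of them. In both cases $x\models\psi$, and $x$ would not be a counterexample.
So $x\notin M$ and $x\models\psi$. No $\psi_h$ accepts $x$, hence $x$ satisfies
all active rules. For $e\in E$ this means that $e^j\subseteq x$ implies
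$e^{j+1}\subseteq x$.
\end{proof}

\begin{lemma}\label{lem:cost}
For $d\ge1$, the learner $L(M,d)$ processes at most $(m+n)^{O(d)}$
counterexamples, in total time $(m+n)^{O(d)}$.
\end{lemma}
\begin{proof}
The restarts divide the run of one learner into at most $\sigma$ \emph{phases}.
Within a phase, each of the first $\mu$ positions of $E$ is filled at most once
and refined at most $n$ times. One further update ends the phase. So the learner
makes at most $\sigma^2$ updates, and at most $\sigma^2$ different examples ever
occur in $E$.

Fix such an example $e$. Its tower contributes active rules only for
$0\le j\le n$. By the two monotonicity properties of $N$ and induction on $j$,
the set $e^j$ can only shrink over time. It therefore takes at most $n+1$ values
inside $\V$, and each is the antecedent of at most $n+1$ Horn rules. So the
learner has at most $\beta=\sigma^2(n+1)^3$ children, and the whole recursion
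contains at most $2\beta^d$ learners.

Every counterexample is passed down until it causes an update or makes a learner
of level $0$ give up. Hence there are at most $2\beta^d\sigma^2$
counterexamples. Each learner makes at most $\mu\sigma^2$ coherence tests. So
$|P|\le\mu\sigma^2$, and a test needs at most $(\mu\sigma^2+1)^d$ queries. All
other operations take time polynomial in the size of the stored data.
\end{proof}

It remains to show that the learner does not give up on targets of small rank.

\begin{lemma}\label{lem:correct}
Let $M\in\R_d$ be defined by a CNF $\varphi$ that has at most $m$ rules other
than unit rules. Then $L(M,d)$ never gives up.
\end{lemma}
\begin{proof}
We use induction on $d$. For $d=0$ we have $M=\emptyset$, so there is no
counterexample. Let $d\ge1$. Note that $\varphi$ has at most $\mu$ rules.

\begin{claim}\label{cl:coherent}
A set $S$ of examples is coherent if and only if $S\subseteq\Mod(K)$ for some
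strengthening $K$ of $\varphi$.
\end{claim}
\begin{proof}
The set $\Mod(K)$ is closed under intersection and contained in $M$, so its
subsets are coherent. Conversely, let $S$ be coherent. Suppose that the
intersection $w$ of some nonempty $S'\subseteq S$ is not in $M$, and take $Q$
from Lemma~\ref{lem:rank}(b). For each $q\in Q$ choose a member of $S'$ that does
not contain $q$. If $Q$ is empty, choose any one member. The intersection of
these at most $d$ examples falsifies $w\to\bigvee Q$, so it is not in $M$. This
contradicts coherence. Thus $\clo(S)\subseteq M$, and Lemma~\ref{lem:strong}
applies.
\end{proof}

Call a Horn rule $h$ \emph{good} if $\exc(M,h)\in\R_{d-1}$. Let $G$ be the set of
examples that satisfy all good rules. It is a Horn theory, and $G\subseteq M$
because $M\in\R_d$.

\begin{claim}\label{cl:certified}
At all times, $Z\subseteq G$ and $P$ is coherent.
\end{claim}
\begin{proof}
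The set $\exc(M,h)$ is defined by $\varphi$ together with unit rules. By the
induction hypothesis, the child of a good rule never gives up. So $D$ contains no
good rule. By Lemma~\ref{lem:rank}(a), if $b\to v$ is good, $b\subseteq b'$ and
$v\notin b'$, then $b'\to v$ is good. Therefore no refuted rule is good.

Let $p=e_i^*$ be added to $Z$. By Lemma~\ref{lem:update}, $\bot\notin p$. Since
$N(p)=p$, every rule $p\to v$ with $v\in\V^\bot\setminus p$ is refuted. If $p$
falsified a good rule $b\to v$, then $p\to v$ would be both good and refuted.
Hence $p\in G$.

It follows that $Z$ is coherent. The set $P$ changes only by being reset to $Z$
or after a successful coherence test.
\end{proof}

\begin{claim}\label{cl:restart}
There are at most $\mu(n+1)$ restarts.
\end{claim}
\begin{proof}
Let $U$ be the set of Horn rules that occur in strengthenings of $\varphi$. Then
$|U|\le\mu(n+1)$. Just before a restart, $P$ is coherent, so
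$Z\subseteq P\subseteq\Mod(K)$ for some strengthening $K$. As $P\cup\{p\}$ is not
coherent, $p$ falsifies a rule of $K$. Thus adding $p$ to $Z$ strictly increases
the number of rules of $U$ that are falsified by a member of $Z$. Nothing is ever
removed from $Z$.
\end{proof}

\begin{claim}\label{cl:list}
At all times, $|E|\le\mu$.
\end{claim}
\begin{proof}
Fix a moment, and a strengthening $K$ satisfied by all members of the current
$P$. Consider the present phase up to this moment. During it, $P$ has only grown,
so it has always been contained in $\Mod(K)$.

Every example placed in $E$ during this period falsifies $K$. Indeed, an appended
example is not in $M$. An example $p$ placed by a refinement made $P\cup\{p\}$
incoherent, which is impossible if $p\models K$.

We show that the following holds throughout the period:
\[
\text{for } i<j,\ \text{no rule of $K$ is covered by $e_i$ and falsified by $e_j$.}
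\tag{$*$}
\]
The list is initially empty. Suppose that an update passes position $i$ without
returning. It then adds to $P$ an example $p$ with
$e_i\cap x\subseteq p\subseteq x$, by Lemma~\ref{lem:update}. A rule covered by
$e_i$ and falsified by $x$ would be falsified by $p$. As $p\models K$, there is
no such rule in $K$. In particular, appending $x$ preserves $(*)$.

Now suppose that $e_j$ is refined to $e_j\cap x$. A Horn rule falsified by
$e_j\cap x$ is falsified by $e_j$ or by $x$. If the rule is in $K$, then in both
cases no $e_i$ with $i<j$ covers it. Pairs $(j,l)$ with $l>j$ still satisfy
$(*)$, since $e_j$ has become smaller. This proves $(*)$.

Each entry of $E$ falsifies a rule of $K$, and by $(*)$ no two entries falsify
the same rule. Hence $|E|\le\mu$.
\end{proof}

By Claims~\ref{cl:restart} and~\ref{cl:list}, neither condition for giving up is
ever met.
\end{proof}

\begin{theorem}\label{thm:main}
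Let $d\ge1$. Every function of $n$ variables with Horn rank at most $d$ and a CNF
of at most $m$ rules is exactly learnable from membership and equivalence queries
in deterministic time $(m+n)^{O(d)}$. All hypotheses are disjunctions of Horn
formulas.
\end{theorem}
\begin{proof}
Repeatedly submit the hypothesis of $L(M,d)$ and pass the counterexample to it.
By Lemma~\ref{lem:correct} it never gives up. By Lemma~\ref{lem:cost} the oracle
must answer ``yes'' within the stated time.
\end{proof}

The parameters need not be known. One can interleave the runs for all pairs
$m,d\ge1$, giving each a share of time proportional to $(md)^{-2}$.

\begin{corollary}\label{cor:unions}
The following targets are exactly learnable from membership and equivalence
queries.
\begin{enumerate}[label=(\alph*)]
\item Any monotone combination of $t$ Horn formulas with at most $s$ rules each,
in time $(s+n)^{O(t^2)}$.
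\item Any CNF with $m$ rules whose models form a union of $t$ Horn theories, in
time $(m+n)^{O(t)}$.
\item Any $r$-quasi-Horn formula with $m$ rules whose models form a union of
$t\ge2$ Horn theories, in time $(m+n)^{O(r\log t)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:rank}. For (a), write the
combining function as a monotone CNF and distribute. Each resulting clause is a
disjunction of at most one rule from each Horn formula, so $m\le(s+1)^t$.
\end{proof}

\begin{corollary}\label{cor:outliers}
If the target differs on at most $k$ examples from a function as in
Theorem~\ref{thm:main}, then it is exactly learnable in time
$(k+1)^2(m+n)^{O(d)}$.
\end{corollary}
\begin{proof}
Order the variables. Maintain a partition of the examples into subcubes $C$, each
fixing an initial segment of the variables, starting with the whole cube. Run
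$L(M\cap C,d)$ for each $C$ and submit the disjunction of the hypotheses. A
counterexample to it is a counterexample for one of these learners, to which we
pass it. When a learner gives up, split its cube on the next variable.

A subset of a one-point cube is defined by unit rules. So by
Lemmas~\ref{lem:rank}(a) and~\ref{lem:correct}, a learner gives up only if its
cube has at least two points and contains one of the $k$ examples. At most $k$
cubes are split at each depth. Hence at most $2kn+1$ learners are started, and
Lemma~\ref{lem:cost} bounds each of them. The second factor $k+1$ pays for
writing down the hypotheses.
\end{proof}

\subsection{Hardness}

We first show that the exponent in Theorem~\ref{thm:main} is optimal up to a
constant factor. The assumption is that there are a constant $\ell$ and maps
$\Gamma\colon\{0,1\}^\nu\to\{0,1\}^{\nu^2}$, one for each $\nu$, such that each
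output bit depends on $\ell$ input bits, and polynomial size circuits cannot
distinguish the output on a random seed from a random string. Such maps are
obtained by self-composition from any pseudorandom generator in $\mathrm{NC}^0$
with stretch $\nu^{1+\varepsilon}$; see~\cite{Applebaum} for this assumption.

\begin{theorem}\label{thm:lower}
Suppose that such a generator exists, and fix $d\ge3$. Let $S$ be the number of
variables plus the number of rules of the target. No polynomial time algorithm
learns 2-quasi-Horn formulas of rank at most $d$ with $o(S^{d/2-1})$ queries. The
same holds for disjunctions of $d$ Horn formulas.
\end{theorem}
\begin{proof}
Let $k=d-1$. Constants may depend on $k$ and $\ell$.

\emph{A pseudorandom table.} Split the output of $\Gamma$ into blocks
$\Gamma_1,\dots,\Gamma_\nu$ of $\nu$ bits. For a seed $s$ and an index
$\mathbf i\in[\nu]^k$, let $T_s(\mathbf i)$ be the first bit of
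$\Gamma_{i_k}(\cdots\Gamma_{i_1}(s)\cdots)$. The whole table $T_s$ is produced by
a tree of polynomially many applications of $\Gamma$. By the hybrid argument
of~\cite{GGM}, it is indistinguishable from $\nu^k$ random bits.

With $L=\ell^k$ we have
$T_s(\mathbf i)=F_{\mathbf i}(s_{a_1(\mathbf i)},\dots,s_{a_L(\mathbf i)})$,
where the function $F_{\mathbf i}$ and the positions $a_w(\mathbf i)$ do not
depend on $s$. They are computed by a circuit with $O(\nu^2)$ binary gates. Its
inputs $u_{j,i}$ indicate that $i_j=i$, and its outputs $o_F$ and $o_{w,a}$
indicate that $F_{\mathbf i}=F$ and $a_w(\mathbf i)=a$. To build it, trace the
output bit backwards through the $k$ applications of $\Gamma$. This takes
constantly many lookups in a table indexed by a block and a position. Each lookup
needs $O(\nu^2)$ gates in this encoding.

\emph{The targets.} Take two variables $g^0,g^1$ for each wire $g$. Let $H_s$
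consist of the following Horn rules:
\begin{enumerate}[label=(\roman*)]
\item $\{g^0,g^1\}\to\bot$ for each wire $g$;
\item $\{g_1^\alpha,g_2^\gamma\}\to g^{\alpha\circ\gamma}$ for each gate
$g=g_1\circ g_2$ and all bits $\alpha,\gamma$;
\item $u_{j,i}^1\to u_{j,i'}^0$ for $i\ne i'$;
\item $\{o_F^1\}\cup\{o_{w,a}^0\mid w\le L,\ s_a\ne\alpha_w\}\to\bot$ for each
$F\colon\{0,1\}^L\to\{0,1\}$ and each $\alpha\in F^{-1}(0)$.
\end{enumerate}
Call an example \emph{full} if it contains some $u_{j,i}^1$ for each $j\le k$.
The full models of (i)--(iii) are exactly the records $y_{\mathbf i}$ of the
computations of the circuit. The record $y_{\mathbf i}$ covers the rule (iv) for
$F,\alpha$ exactly when $F=F_{\mathbf i}$ and $\alpha_w=s_{a_w(\mathbf i)}$ for
all $w$. So the full models of $H_s$ are the $y_{\mathbf i}$ with
$T_s(\mathbf i)=1$. Define
\begin{align*}
\varphi_s&=H_s\wedge\bigwedge_{j,i}(u_{j,i}^0\vee u_{j,i}^1)\wedge
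 \bigwedge_j\bigl(\{u_{j,1}^0,\dots,u_{j,\nu}^0\}\to\bot\bigr),\\
\varphi'_s&=H_s\vee\bigvee_j\bigwedge_i(u_{j,i}^1\to\bot).
\end{align*}
The models of $\varphi_s$ are the full models of $H_s$. Those of $\varphi_s'$ are
the same together with all examples that are not full. Both formulas have
$S=O(\nu^2)$. The first is 2-quasi-Horn, and the second is a disjunction of $d$
Horn formulas.

We check the rank of $\varphi_s$. Let $J\subseteq[k]$, and add to $\varphi_s$ one
unit rule $\emptyset\to u^1_{j,i_j}$ for each $j\notin J$. We claim that the
result has rank at most $|J|+1$. A negative example either falsifies one of its
Horn rules, which has no exceptions, or satisfies them all and misses both
$u^0_{j,i}$ and $u^1_{j,i}$ for some $j,i$. In the second case $j\in J$, by
(iii). The example then falsifies $\emptyset\to u^0_{j,i}$, whose exceptions are
the models containing $u^1_{j,i}$. The claim follows by induction on $|J|$, and
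so $\varphi_s$ has rank at most $d$.

\emph{The distinguisher.} Suppose that a learner as in the statement exists. For
large $\nu$ it makes fewer than $\nu^{k-1}$ queries, counting its output as a
last equivalence query. Given a table $T$, we simulate it as follows. Membership
queries are answered by the above description of the models, with $T$ in place of
$T_s$. A hypothesis is evaluated on all $\nu^k$ records. If it agrees with $T$ on
all of them, we accept. Otherwise we return the first record on which it
disagrees. We reject if the learner ends without acceptance, or exceeds its time
or query bound.

This is a polynomial size test, and it accepts every $T_s$. An accepted table is
determined by the last hypothesis, and hence by the sequence of answers. So only
$2^{O(\nu^{k-1}\log\nu)}$ of the $2^{\nu^k}$ tables are accepted. This
contradicts the pseudorandomness of $T_s$.
\end{proof}

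Could a small envelope replace small rank? Section~4.2 of~\cite{BKOT} states that
learning envelopes is as hard as learning CNF. The reduction needs the envelope
of its encoding to be small, but the description of that envelope given there is
not correct in general. For $(p\vee q)\wedge(p\vee\neg q)$ the envelope entails
$p$, while the proposed Horn formula is satisfied by $\emptyset$. The statement
itself is true. We prove a stronger form by giving each variable a hidden third
value. A CNF is \emph{renamable Horn} if it becomes Horn when some variables are
replaced by their negations.

\begin{theorem}\label{thm:envelope}
CNF is learnable in polynomial time from membership and equivalence queries if
either of the following holds.
\begin{enumerate}[label=(\alph*)]
\item Envelopes of 2-quasi-Horn formulas $\varphi$ are learnable from membership
and Horn equivalence queries in time polynomial in $n$, $|\varphi|$ and
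$|\env(\varphi)|$.
\item Renamable Horn formulas are learnable in polynomial time from membership
and equivalence queries.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\chi$ be a CNF over $v_1,\dots,v_n$. Let $\pi\in\{0,1\}^\lambda$ with
$\pi_1=0$ and $\pi_2=1$. Take variables $u^0_{i,j},u^1_{i,j}$ for $i\le n$ and
$j\le\lambda$, and write $\bar u$ for the other variable in the pair of $u$. An
example is \emph{total} if it contains exactly one variable of each pair. It then
describes $n$ strings of length $\lambda$. Put
\[
A_i=\{u^1_{i,j}\mid\pi_j=0\},\quad C_i=\{u^0_{i,j}\mid\pi_j=1\},\quad
a_i=u^1_{i,1},\quad c_i=u^0_{i,2}.
\]
The strings $1^\lambda$, $0^\lambda$ and $\pi$ in block $i$ are described by
$A_i\cup\bar C_i$, $\bar A_i\cup C_i$ and $\bar A_i\cup\bar C_i$. Let
$\mathcal W$ consist of the following sets:
\begin{itemize}
\item $\{a_i,\bar u\}$ and $\{\bar a_i,u\}$ for $u\in A_i\setminus\{a_i\}$, and
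likewise for $c_i$ and $C_i$;
\item $\{a_i,c_i\}$ for each $i$;
\item $\{a_i\mid v_i\in B\}\cup\{c_i\mid v_i\in Q\}$ for each rule
$B\to\bigvee Q$ of $\chi$.
\end{itemize}
Let $\theta_\pi$ consist of all rules $u\vee\bar u$ and $\{u,\bar u\}\to\bot$,
and of $W\to\bot$ for $W\in\mathcal W$. Its models are total, and each of their
strings is $1^\lambda$, $0^\lambda$ or $\pi$. An example $x$ for $\chi$ has a code
$\hat x$ made of constant strings, and $x\models\chi$ if and only if
$\hat x\models\theta_\pi$. The formula $\theta_\pi$ is 2-quasi-Horn, and it
becomes Horn when all variables in the sets $\bar A_i\cup\bar C_i$ are negated.

Let $\Phi$ consist of the Horn rules of $\theta_\pi$ and the rules
$W\setminus\{u\}\to\bar u$ for $u\in W\in\mathcal W$. Then
$\theta_\pi\models\Phi$. We show that every $y\models\Phi$ is an intersection of
models of $\theta_\pi$. Each block of $y$ describes one of the three strings, or
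equals $\bar A_i$, $\bar C_i$ or $\emptyset$. Complete every block of the latter
kinds to $\pi$. This adds no $a_i$ or $c_i$, so it gives a model $y'\supseteq y$.
Suppose that $\bar A_i$ was added. Changing block $i$ of $y'$ to $1^\lambda$
gives a superset of $y$ that avoids $\bar A_i$. It is a model, since otherwise
$W\setminus\{a_i\}\subseteq y$ for some $W\ni a_i$ of the third kind, and $\Phi$
would force $\bar a_i\in y$. The case of $\bar C_i$ is symmetric. These models
and $y'$ intersect in $y$. Hence $\env(\theta_\pi)\equiv\Phi$ has polynomial
size.

Now run the assumed learner without fixing $\pi$. Answer a membership query
$\hat x$ by asking about $x$, and answer all other membership queries with
``no''. Each answer is wrong for at most one $\pi$. For a hypothesis $\psi$,
including the final output, ask whether $x\mapsto\psi(\hat x)$ is equivalent to
$\chi$. If so, stop. Otherwise return the code of the counterexample.

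This reply is also valid for the Horn equivalence oracle. The models of
$\theta_\pi$ are the total models of its envelope and are maximal in it. So any
$\psi$ with the same envelope agrees with $\theta_\pi$ on all total examples.

Since $\chi$ has at most $3^n$ rules, a suitable $\lambda=O(n)$ makes
$2^{\lambda-3}$ exceed the time bound of the learner. There are $2^{\lambda-2}$
choices of $\pi$, so for one of them all answers within that time are valid. The
learner therefore reaches, in polynomial time, a hypothesis that is correct on
all codes.
\end{proof}

\section{Learning from Black Boxes}\label{sec:networks}

Example~\ref{ex:two} shows that the rules of the envelope cannot always be listed
in polynomial time, even at rank two. We can nevertheless learn a representation
that decides which Horn rules the target obeys.

\begin{corollary}
Let $\varphi$ be as in Corollary~\ref{cor:outliers}. Using membership and Horn
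equivalence queries, one can find in time $(k+1)^2(m+n)^{O(d)}$ a disjunction
$\psi$ of Horn formulas with $\env(\psi)\equiv\env(\varphi)$. Whether $\varphi$
entails a given Horn rule can then be decided without queries, in time polynomial
in $n$ and $|\psi|$.
\end{corollary}
\begin{proof}
The Horn equivalence oracle gives valid counterexamples until it answers ``yes'',
so the time bound is unchanged. Formulas with equivalent envelopes entail the
same Horn rules. Finally, $\psi$ entails a rule if and only if each of its
disjuncts does, and this is decided by forward chaining.
\end{proof}

For a trained network, equivalence queries are replaced by sampling, as
in~\cite{BKOT}. Angluin's transformation~\cite{Angluin} gives, under any
distribution and with probability $1-\delta$, a disjunction of Horn formulas with
error at most $\varepsilon$. The time is polynomial in the bounds above,
$1/\varepsilon$ and $\log(1/\delta)$. This guarantee concerns the classifier
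itself and does not imply that the two envelopes are close. We have not run
experiments or optimised the polynomials.

\section{Conclusion}\label{sec:conclusion}

Polynomial time learning extends from Horn formulas to CNFs of every fixed Horn
rank, and in particular to unions of constantly many Horn theories. If local
pseudorandom generators exist, the best exponent is linear in the rank.

Three questions remain open. For disjunctions of $t$ Horn formulas, measured by
the size of the disjuncts, our bounds on the exponent are $\Omega(t)$
(conditionally) and $O(t^2)$. We do not handle arbitrary non-monotone
combinations, whose CNFs can be exponential. Finally, we do not know whether the
time in Corollary~\ref{cor:unions}(b) can be made polynomial in $m$, $n$ and $t$.
Such a bound would contain both~\cite{AFP} and~\cite{Bsh95} as special cases.

\end{document}
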